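\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcD}{\mathcal{D}}
\newcommand{\mcL}{\mathcal{L}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[HMC with Steps of Fixed Jacobi Length]{Hamiltonian Monte Carlo with Steps of Fixed Jacobi Length}
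\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Holmes, Rubinstein-Salzedo and Seiler analyzed Hamiltonian Monte Carlo (HMC) by treating each step, approximately, as a geodesic of fixed length in the Jacobi metric. We ask what happens when the steps have exactly this form. If the squared momentum is given $d+2$ degrees of freedom instead of $d$, the resulting chain preserves the target and, unlike HMC, converges for every $C^2$ potential and every step length $\ell$. Our main result is a mixing bound valid at all lengths. For every Gaussian, and more generally for convex homogeneous potentials, $O(1+d^3\sigma^2/\ell^2)$ steps suffice from a warm start, where $\sigma^2$ is the Poincar\'e constant. No bound on the Hessian enters, and the standard Gaussian attains the estimate. The same proof bounds the mixing time of ordinary HMC at every integration time when the degree of homogeneity exceeds two.
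\end{abstract}

\maketitle

\section{Introduction}

Much of statistical computing consists of estimating an integral over $\RR^d$ by an average along a Markov chain:
\[
I=\int f\,d\pi,\qquad \widehat I=\frac1T\sum_{i=T_0+1}^{T_0+T}f(x_i).
\]
In Hamiltonian Monte Carlo \cite{DKPR87}, a particle at $x_i$ receives a Gaussian momentum and moves in the potential $V=-\log\pi$ for a fixed time. Holmes, Rubinstein-Salzedo and Seiler \cite{HRS14} study this chain through the Jacobi metric $g_h=2(h-V)\langle\cdot,\cdot\rangle$, whose geodesics are the trajectories of energy $h$. In high dimensions, trajectories of equal duration have nearly equal Jacobi length. For Gaussian targets, this leads them to compare HMC with a geodesic walk of fixed step length on a round sphere.

Suppose that we take this picture literally, and stop each trajectory when its Jacobi length reaches a prescribed number $\ell$. Can such a chain have $\pi$ as its stationary distribution? If so, for which lengths does it converge, and how quickly? The sphere suggests that some lengths must fail. A walk whose step is half of a great circle only visits two points, and so does HMC for a standard Gaussian when the integration time is half a period. We show that no length fails, and we find out how slow the worst lengths are.

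\subsection{Main Contribution}

We call the chain the \emph{Jacobi walk}. Let $\sigma^2$ be the Poincar\'e constant of $\pi$, and put $\tau=\ell/d$, which is roughly the duration of a typical step.

After one change to the momentum distribution, the Jacobi walk is reversible with respect to $\pi$ without an accept/reject step. It converges for every $C^2$ potential and every $\ell$ (\S\ref{sec:mech}).

Our main result, Theorem~\ref{thm:main}, concerns convex potentials that are homogeneous of degree $k\ge2$, in dimension $d\ge3$. These include all Gaussians, and also potentials whose dynamics cannot be solved. For fixed accuracy and warmness, and for \emph{every} $\ell>0$, the walk mixes in
\[
O\Big(1+\frac{d\,\sigma^2}{\tau^2}\Big)
\]
steps. The constant does not depend on $k$ or on any measure of smoothness. In particular, a bounded number of steps suffices at all lengths $\ell\ge d^{3/2}\sigma$. The bound is attained by the standard Gaussian, at the lengths where the sphere predicts failure (Proposition~\ref{prop:sharp}). For $k>2$ the same bound holds for ordinary HMC with any fixed integration time $t_1$, with $\tau$ replaced by $t_1(k-2)/(k+2)$ (Theorem~\ref{thm:hmc}).

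For smooth targets that need not be convex or homogeneous, we show that the spectral gap of the Jacobi walk has order $\tau^2/\sigma^2$ when the steps are short. At every length, the gap is positive if and only if $\sigma<\infty$ (Theorem~\ref{thm:smooth}).

\subsection{Background}

The quantitative theory of exact HMC with one fixed duration, as in \cite{MS17,CV19}, takes $t_1$ at most a constant multiple of $L^{-1/2}$, where $L$ bounds the Hessian of $V$. The usual remedy for resonance at longer times is to draw the duration at random \cite{Mac89,BS17}. This gives rapid mixing for log-concave targets \cite{LW22,MSWW26,Bou26}. For Gaussians one can also use a schedule of different durations \cite{WW23}. We know of no earlier mixing bound for HMC that has a single deterministic length parameter, holds for all its values, and is free of smoothness constants. We do not claim that the Jacobi walk is faster than well-tuned randomized HMC.

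Geodesic walks with short steps have been analyzed on complete manifolds of bounded curvature \cite{MS18,Jia26}. Jacobi manifolds are in general incomplete, with unbounded curvature near $\{V=h\}$. Changes of time in HMC were considered by Nishimura and Dunson \cite{ND16}, who note that they destroy the invariance of the Boltzmann distribution and who therefore stop by physical time. Microcanonical samplers \cite{RDSS22} also rescale time, for other Hamiltonians.

Our main proof joins two known ideas. The first is the commutator method for decay of correlations, familiar from horocycle flows and dispersive equations \cite{Tie14,GLS14}. We apply it to the mechanical similarity of homogeneous potentials \cite[\S10]{LL76}. The second is the test function $p\cdot\nabla\phi$ from hypocoercivity \cite{DMS15}; a related duality is used for hit-and-run in \cite{KV26}.

We fix notation in \S\ref{sec:mcmc} and construct the walk in \S\ref{sec:mech}. The main theorem is proved in \S\ref{sec:dil}, and general smooth targets are treated in \S\ref{sec:short}. We deduce error bounds for $\widehat I$ in \S\ref{sec:conc} and give examples in \S\ref{sec:ex}.

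\section{Markov Chain Monte Carlo}\label{sec:mcmc}

Throughout, $\pi\propto e^{-V}$ is a probability distribution on $\RR^d$, where $V$ is bounded below and $\nabla V$ is locally Lipschitz. We write $\gamma=\mcN(0,I_d)$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|\cdot\|$ denotes an $L^2$ norm. The letters $C$ and $c$ stand for positive absolute constants, as do the constants implicit in $O(\cdot)$ and $\asymp$ from here on.

\begin{defn}
For a kernel $P$ that is reversible with respect to $\pi$, put
\[
\mcD(f)=\|f\|^2-\|Pf\|^2=\int\Var_{P_x}(f)\,\pi(dx),\qquad
\Gap(P)=\inf_{0\ne f\in L^2_0}\frac{\mcD(f)}{\|f\|^2},
\]
where $L^2_0$ is the space of mean-zero functions in $L^2(\pi)$. An initial distribution $\pi_0$ is \emph{$M$-warm} if $\pi_0\le M\pi$.
\end{defn}

Thus $\Gap(P)$ is the spectral gap of $P^2$, and it detects spectrum near $-1$ as well as near $1$.

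The \emph{Poincar\'e constant} $\sigma^2\in(0,\infty]$ is the least constant with $\Var_\pi f\le\sigma^2\|\nabla f\|^2$ for all $f\in C_c^\infty$. It is finite when $V$ is convex \cite{Bob99}. When it is finite, every $1$-Lipschitz function $f$ satisfies \cite[\S4.4]{BGL14}
\begin{equation}\label{eq:tail}
\pi(f\ge\EE_\pi f+\sigma u)\le3e^{-u},\qquad u\ge0.
\end{equation}
We write $\dv_\pi w=\dv w-\nabla V\cdot w$ and $\mcL\phi=\dv_\pi\nabla\phi$. The next lemma is standard; see \cite{CFM04}.

\begin{lem}\label{lem:bochner}
Suppose that $\sigma<\infty$ and $\Hess V\succeq-\lambda I_d$ almost everywhere. Then $\mcL(C_c^\infty)$ is dense in $L^2_0$, and for $\phi\in C_c^\infty$,
\[
\|\nabla\phi\|\le\sigma\|\mcL\phi\|,\qquad
\|\Hess\phi\|^2\le\|\mcL\phi\|^2+\lambda\|\nabla\phi\|^2.
\]
\end{lem}

\begin{proof}
The first bound follows from $\|\nabla\phi\|^2=-\langle\phi-\EE_\pi\phi,\mcL\phi\rangle$. The second follows from Bochner's identity $\|\mcL\phi\|^2=\|\Hess\phi\|^2+\int\nabla\phi\tp(\Hess V)\nabla\phi\,d\pi$. If $g\in L^2(\pi)$ is orthogonal to $\mcL(C_c^\infty)$, then $g\in H^1_{\rm loc}$ by elliptic regularity, and testing $\mcL g=0$ against $\chi^2g$ gives $\|\chi\nabla g\|\le2\|g\nabla\chi\|$ for every cutoff $\chi$. Letting $\chi\to1$ shows that $g$ is constant.
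\end{proof}

\section{Hamiltonian Mechanics}\label{sec:mech}

Let $H(q,p)=V(q)+\frac12|p|^2$, and let $\varphi_t$ be the flow of $\dot q=p$, $\dot p=-\nabla V(q)$. It is defined for all times and preserves $H$ and $\pi\otimes\gamma$. Along a trajectory of energy $h$ we have $2(h-V)=|p|^2$. The Jacobi length covered by time $t$ is therefore
\[
S(t)=\int_0^t|p(u)|^2\,du=\int p\cdot dq .
\]

\begin{defn}
Let $\nu(dp)=d^{-1}|p|^2\gamma(dp)$. Under $\nu$ the direction of $p$ is uniform and $|p|^2\sim\chi^2_{d+2}$. A step of the \emph{Jacobi walk} of length $\ell$ from $x$ draws $p\sim\nu$, follows the trajectory from $(x,p)$ until the time $t_1$ at which $S(t_1)=\ell$, and moves to $y(x,p)=q(t_1)$. If there is no such time, the walk stays at $x$. We denote the kernel by $P$, and we put $\tau=\ell/d$ and $\mu=\pi\otimes\nu$.
\end{defn}

\begin{rem}
Under $\mu$, the pair $(q,h)$ has density proportional to $e^{-h}(h-V(q))_+^{d/2}$. The second factor is, up to a constant, the volume element of $g_h$. So $\pi$ is a mixture of the Riemannian volumes of its own Jacobi metrics, and this accounts for the two extra degrees of freedom.
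\end{rem}

The function $S$ is strictly increasing along any nonconstant trajectory. By Poincar\'e recurrence, it maps $\RR$ onto $\RR$ for almost every trajectory. Parametrizing by $S$ thus defines a flow $\Phi_s$ on an invariant set of full measure. The following is an instance of the classical rule for time changes.

\begin{prop}\label{prop:exact}
The flow $\Phi_s$ preserves $\mu$, and $P$ is reversible with respect to $\pi$.
\end{prop}

\begin{proof}
Write $z=(q,p)$, $w(z)=|p|^2$ and $\mu_0=\pi\otimes\gamma$. Let $F$ be bounded and continuous, and let $\psi\in C_c(\RR)$. Substituting $s=S(t)$ gives
\[
\iint\psi(s)F(\Phi_sz)w(z)\,ds\,\mu_0(dz)
=\iint\psi(S(t))F(\varphi_tz)w(\varphi_tz)w(z)\,dt\,\mu_0(dz).
\]
Put $z'=\varphi_tz$, which preserves $\mu_0$. For fixed $z'$, the quantity $S(t)=\int_{-t}^0w(\varphi_uz')\,du$ has $t$-derivative $w(z)$. The right side is therefore $\int\psi\,ds\cdot\int Fw\,d\mu_0$. Since $\int F\circ\Phi_s\,d\mu$ is continuous in $s$, it equals $\int F\,d\mu$ for all $s$. Reversibility follows because $p\mapsto-p$ preserves $\mu$ and conjugates $\Phi_s$ to $\Phi_{-s}$.
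\end{proof}

The operators $U_sF=F\circ\Phi_s$ form a unitary group on $L^2(\mu)$. Its generator is given by
\[
Xu=|p|^{-2}\,(p\cdot\nabla_qu-\nabla V\cdot\nabla_pu)
\]
for every $u\in C^1\cap L^2(\mu)$ for which this expression lies in $L^2(\mu)$. We regard $L^2(\pi)$ as the subspace of functions of $q$, with orthogonal projection $\Pi$. For $f\in L^2(\pi)$ we have $Pf=\Pi U_\ell f=\Pi U_{-\ell}f$, so that $\mcD(f)=\|U_{\pm\ell}f-Pf\|^2$. The triangle inequality gives
\begin{equation}\label{eq:iterate}
\|U_{2n\ell}f-f\|\le2|n|\,\mcD(f)^{1/2},\qquad n\in\mathbb Z.
\end{equation}
In the other direction, $\mcD(f)\le\|U_\ell f-f\|^2\le\ell^2\|Xf\|^2=\tau^2\|\nabla f\|^2$ for $f\in C_c^\infty$. Hence, for every target,
\begin{equation}\label{eq:upper}
\Gap(P)\le\tau^2/\sigma^2.
\end{equation}

Now suppose that $V\in C^2$, and that the final momentum $\bar p=p(t_1)$ is nonzero. Then $t_1$ and $y$ are locally $C^1$ functions of $(x,p)$. Let $A$ and $B$ be the matrices $\partial q(t)/\partial x$ and $\partial q(t)/\partial p$, evaluated at $t=t_1$. The action $\int_0^{t_1}(\frac12|p|^2-V)\,dt$ equals $\ell-Ht_1$, and its first variation is $\bar p\cdot dy-p\cdot dx-H\,dt_1$. Therefore
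\begin{equation}\label{eq:var}
dy=A\,dx+B\,dp+\bar p\,dt_1,\qquad \bar p\cdot dy-p\cdot dx+t_1\,dH=0.
\end{equation}
These two equations determine $dt_1$ and $dy$. In particular,
\begin{equation}\label{eq:dt}
\nabla_pt_1=-(B\tp\bar p+t_1p)/|\bar p|^2.
\end{equation}

\begin{thm}\label{thm:conv}
If $V\in C^2$, then for every $\ell>0$ the Jacobi walk converges to $\pi$ in total variation from every initial distribution that has a density.
\end{thm}

\begin{proof}
Fix $x_0$ and let $|p|\to\infty$. Then $t_1\sim\ell/|p|^2$, the trajectory stays in a shrinking neighborhood of $x_0$, $\bar p-p\to0$, and $B/t_1\to I_d$. By \eqref{eq:var} and \eqref{eq:dt},
\[
t_1^{-1}D_py=I_d-2pp\tp/|p|^2+o(1),
\]
which is invertible for large $|p|$. So $(x,p)\mapsto(x,y)$ is a local diffeomorphism near some point $(x_0,p_0)$.

If $\mcD(f)=0$, then $f(y(x,p))=Pf(x)$ almost everywhere. Thus $f(y)=Pf(x)$ for almost all $(x,y)$ in a product of two balls, the first centered at $x_0$. Hence $Pf$ is almost everywhere constant near each $x_0$, and so it is constant. It follows that $P$ has no eigenvalue $\pm1$ on $L^2_0$, and $P^nf\to0$ for $f\in L^2_0$ by the spectral theorem. Finally, approximate the initial density relative to $\pi$ by bounded densities in $L^1(\pi)$.
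\end{proof}

This argument relies on rare large momenta, and it gives no useful rate for long steps.

\section{Dilations}\label{sec:dil}

In this section $d\ge3$, $V$ is convex, and $V(\lambda x)=\lambda^kV(x)$ for all $\lambda>0$, where $k\ge2$.

The plan is as follows. A dilation of phase space carries each Jacobi manifold to a rescaled copy at another energy. This makes the correlations of functions of the form $Xu$ decay along the flow, whatever the dynamics on a single energy surface may be. Convexity then shows that any function of position that is not concentrated in the tails has a large inner product with such an $Xu$. So it cannot be almost invariant under $U_{2\ell}$.

Put $a=2/(k+2)$ and $b=k/(k+2)$, so that $ka=2b$ and $a+b=1$. Let $\delta_\theta(q,p)=(e^{a\theta}q,e^{b\theta}p)$. If $q(t)$ is a trajectory, then so is $e^{a\theta}q(e^{(b-a)\theta}t)$, and $\int p\cdot dq$ is multiplied by $e^\theta$. Hence
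\[
\Phi_{e^\theta s}\circ\delta_\theta=\delta_\theta\circ\Phi_s,\qquad H\circ\delta_\theta=e^{2b\theta}H.
\]
Since $\mu$ has density proportional to $|p|^2e^{-H}$, the operators
\[
W_\theta F=\exp\Big(\tfrac12(d+2b)\theta-\tfrac12(e^{2b\theta}-1)H\Big)\,F\circ\delta_\theta
\]
form a unitary group on $L^2(\mu)$. The prefactor depends only on the conserved quantity $H$, so
\begin{equation}\label{eq:comm}
W_\theta U_{e^\theta s}=U_sW_\theta .
\end{equation}
Let $Y$ be the generator of $W_\theta$, and put $Z=kV-d$. If $u$ is smooth, compactly supported in $q$ and linear in $p$, then dominated convergence shows that $u$ is in the domain of $Y$, with
\begin{equation}\label{eq:Y}
Yu=a\,q\cdot\nabla_qu+b\,p\cdot\nabla_pu-\tfrac12\big(aZ+b(|p|^2-d-2)\big)u.
\end{equation}

\begin{lem}\label{lem:decay}
Let $u$ lie in the domains of $X$ and $Y$, and let $G=Xu$. Then for all $s$,
\[
|s|\,|\langle U_sG,G\rangle|\le\|G\|\,(2\|Yu\|+\|u\|).
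\]
\end{lem}

\begin{proof}
Differentiating \eqref{eq:comm} in $s$ shows that $W_\theta u$ is in the domain of $X$ and that $W_\theta G=e^{-\theta}XW_\theta u$. Also $\langle U_{e^\theta s}u,G\rangle=\langle U_sW_\theta u,W_\theta G\rangle$. Since $X$ is skew-adjoint,
\[
\langle U_{e^\theta s}u-U_su,G\rangle
=\langle U_s(W_\theta u-u),W_\theta G\rangle-\langle U_sG,e^{-\theta}W_\theta u-u\rangle.
\]
Divide by $\theta$ and let $\theta\to0$ to get $s\langle U_sG,G\rangle=\langle U_sYu,G\rangle-\langle U_sG,Yu-u\rangle$.
\end{proof}

\begin{lem}\label{lem:test}
Let $w$ be a smooth compactly supported vector field, $u=d\,(p\cdot w(q))$ and $G=Xu$. Then $\Pi G=\dv_\pi w$, and
\[
\|G\|\le C(\|Dw\|+\|\dv_\pi w\|),\qquad
\|u\|+\|Yu\|\le Cd\Big(\frac{\|(Dw)q\|}{k}+\sqrt d\,\|w\|\Big).
\]
\end{lem}

\begin{proof}
We have $G=d|p|^{-2}Q$, where
\[
Q=\big(p\tp(Dw)p-\Tr Dw\big)+\dv_\pi w .
\]
For fixed $q$, it follows that $\EE_\nu G=\EE_\gamma Q=\dv_\pi w$. By H\"older's inequality,
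\[
\EE_\nu G^2=\EE_\gamma\big[d|p|^{-2}Q^2\big]\le\big(\EE_\gamma(d|p|^{-2})^{4/3}\big)^{3/4}\big(\EE_\gamma Q^8\big)^{1/4}.
\]
The first factor is bounded uniformly in $d\ge3$. By Gaussian hypercontractivity for quadratic polynomials, the second is at most $C\,\EE_\gamma Q^2\le C(|Dw|^2+(\dv_\pi w)^2)$. This bounds $\|G\|$.

For a fixed vector $e$, we have $\EE_\nu(p\cdot e)^2\le2|e|^2$ and $\EE_\nu[(|p|^2-d-2)^2(p\cdot e)^2]\le Cd|e|^2$. So \eqref{eq:Y} gives
\[
\|u\|+\|Yu\|\le Cd\big(a\|(Dw)q\|+a\|Zw\|+\sqrt d\,\|w\|\big).
\]
Euler's identity $q\cdot\nabla V=kV$ gives $Z=-\dv_\pi q$ and $q\cdot\nabla Z=k(Z+d)$. Integrating by parts,
\[
\|Zw\|^2=\int q\cdot\nabla(Z|w|^2)\,d\pi\le kd\|w\|^2+\|Zw\|\big(k\|w\|+2\|(Dw)q\|\big).
\]
Hence $\|Zw\|\le(k+\sqrt{kd})\|w\|+2\|(Dw)q\|$. Since $a\le2/k$, the lemma follows.
\end{proof}

\begin{prop}\label{prop:key}
For all $\ell>0$, $R>0$ and $f\in L^2_0$,
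\[
\|f\|\le C\Big(1+\frac{R/k+\sigma\sqrt d}{\tau}\Big)\mcD(f)^{1/2}+6\|f\one_{|q|>R}\|.
\]
\end{prop}

\begin{proof}
Assume that $\|f\|=1$. By Lemma~\ref{lem:bochner} with $\lambda=0$, there is $\phi\in C_c^\infty$ with
\[
\|\mcL\phi-f\|\le\tfrac14,\qquad\|\nabla\phi\|\le\tfrac54\sigma,\qquad\|\Hess\phi\|\le\tfrac54.
\]
Choose a smooth $\chi$ with values in $[0,1]$ that equals $1$ for $|q|\le R$, vanishes for $|q|\ge R+2\sigma$, and has $|\nabla\chi|\le1/\sigma$. Let $w=\chi\nabla\phi$. Then $\|w\|\le2\sigma$, $\|Dw\|\le3$ and $\|(Dw)q\|\le3(R+2\sigma)$. The difference
\[
\dv_\pi w-\mcL\phi=(\chi-1)\mcL\phi+\nabla\chi\cdot\nabla\phi
\]
vanishes for $|q|\le R$ and has norm at most $3$. Let $G$ be as in Lemma~\ref{lem:test}, and put $s_0=d(R/k+\sigma\sqrt d)$. The two preceding lemmas give
\[
\langle f,G\rangle\ge\tfrac34-3\|f\one_{|q|>R}\|,\qquad\|G\|\le C,\qquad|\langle U_sG,G\rangle|\le Cs_0/|s|.
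\]

Let $N$ be a positive integer, and let $s$ be the least multiple of $2\ell$ with $s\ge Ns_0$. Put $\overline G=N^{-1}\sum_{j=0}^{N-1}U_{js}G$. In the expansion of $\|\overline G\|^2$, the diagonal terms contribute at most $C/N$, and so do the remaining terms. We fix $N$ to be an absolute constant for which $\|\overline G\|\le\frac14$. By \eqref{eq:iterate},
\[
\langle f,G\rangle=\langle f,\overline G\rangle+\frac1N\sum_{j=0}^{N-1}\langle f-U_{-js}f,G\rangle
\le\frac14+CN\frac s\ell\,\mcD(f)^{1/2}.
\]
Compare the two bounds on $\langle f,G\rangle$, and use $s/\ell\le2+Ns_0/\ell$.
\end{proof}

The last term in Proposition~\ref{prop:key} is negligible for bounded $f$. This yields a weak Poincar\'e inequality in the sense of \cite{ALPW22}.

\begin{thm}\label{thm:main}
Let $d\ge3$, and let $V$ be convex and homogeneous of degree $k\ge2$, with locally Lipschitz gradient. Let $\ell>0$ be arbitrary. For $0<\eps<1$ put
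\[
n_\eps=C\Big(1+\frac{\sigma^2\,(d+\log^2(1/\eps))}{\tau^2}\Big).
\]
Then for all bounded $f\in L^2_0$ and all $n\ge0$,
\begin{equation}\label{eq:decay}
\|P^nf\|^2\le e^{-n/n_\eps}\|f\|^2+\eps\|f\|_\infty^2.
\end{equation}
In particular, from an $M$-warm start, the Jacobi walk is within $\delta\in(0,1)$ of $\pi$ in total variation once $n\ge n_\eps\log(M/\delta^2)$, where $\eps=\delta^2/M^2$.
\end{thm}

\begin{proof}
Integration by parts gives $\EE_\pi Z=0$, $\EE_\pi Z^2=kd$ and $\EE_\pi[Zq]=\EE_\pi q$. Every unit linear functional has variance at most $\sigma^2$. By Cauchy--Schwarz, $|\EE_\pi q|\le\sigma\sqrt{kd}$, and so $\EE_\pi|q|^2\le(k+1)d\sigma^2$. Take
\[
R=\sigma\sqrt{(k+1)d}+\sigma\log(216/\eps).
\]
Then $\pi(|q|>R)\le\eps/72$ by \eqref{eq:tail}. Squaring Proposition~\ref{prop:key} gives $\|f\|^2\le n_\eps\mcD(f)+\eps\|f\|_\infty^2$, and we may assume that $n_\eps\ge1$.

Apply this inequality to $P^nf$, whose supremum norm is at most $\|f\|_\infty$. The numbers $e_n=\|P^nf\|^2-\eps\|f\|^2_\infty$ then satisfy $e_{n+1}\le(1-1/n_\eps)e_n$, which proves \eqref{eq:decay}. For the last claim take $f=d\pi_0/d\pi-1$, for which $\|f\|^2\le M$ and $\|f\|_\infty\le M$.
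\end{proof}

Dilating positions by $\lambda$ multiplies Jacobi lengths by $\lambda^{1+k/2}$ and durations by $\lambda^{1-k/2}$. So the argument also applies to ordinary HMC, except in degree two.

\begin{thm}\label{thm:hmc}
Let $d$ and $V$ be as in Theorem~\ref{thm:main}, with $k>2$. For every $t_1>0$, the conclusions of that theorem hold for exact HMC with Gaussian momenta and fixed integration time $t_1$, with $\tau=t_1(k-2)/(k+2)$.
\end{thm}

\begin{proof}
Replace $\mu$, $\Phi_s$ and $\ell$ by $\pi\otimes\gamma$, $\varphi_s$ and $t_1$, so that $X=p\cdot\nabla_q-\nabla V\cdot\nabla_p$. Inequality \eqref{eq:iterate} is unchanged. Take $a=-2/(k-2)$ and $b=-k/(k-2)$, so that $ka=2b$ and $a-b=1$. Then $\varphi_{e^\theta s}\circ\delta_\theta=\delta_\theta\circ\varphi_s$. Define $W_\theta$ with $d(a+b)$ in place of $d+2b$. It is unitary and satisfies \eqref{eq:comm}, and \eqref{eq:Y} holds with $|p|^2-d$ in place of $|p|^2-d-2$.

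In Lemma~\ref{lem:test} take $u=p\cdot w$, so that $G=Q$. The formula for $\Pi G$ and the bound on $\|G\|$ are unchanged. Both $|a|$ and $|b|$ have been multiplied by $(k+2)/(k-2)$, so this factor replaces the leading factor $d$ in the bound on $\|u\|+\|Yu\|$, and hence in $s_0$. The remaining steps are the same.
\end{proof}

\section{Short Steps}\label{sec:short}

We now drop convexity and homogeneity, and allow any $d\ge1$. We assume instead that $V\in C^3$ and
\begin{equation}\label{eq:smooth}
|\Hess V(x)|_{\rm op}\le L,\qquad|\Hess V(x)-\Hess V(x')|\le L^{3/2}|x-x'|.
\end{equation}
The second condition is the Frobenius-norm Lipschitz condition of \cite{CG23}. We first use a Bismut-type integration by parts in the momentum to show that $Pf$ is close to a smooth function. We then apply a weighted Poincar\'e inequality to that function.

Rescaling space by $\sqrt L$ multiplies both $\tau$ and $\sigma$ by $\sqrt L$, so we may take $L=1$. Write $\Gamma=\nabla V(x)$. For $0\le t\le c$, Gr\"onwall's inequality gives $|q(t)-x|\le Ct(|p|+t|\Gamma|)$, and hence
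\begin{equation}\label{eq:flow}
p(t)=p-t\Gamma+O\big(t^2(|p|+t|\Gamma|)\big),\qquad S(t)\asymp t\,(|p|^2+t^2|\Gamma|^2).
\end{equation}
For the second estimate, note that $\int_0^t|p-u\Gamma|^2du=t(|p|^2-t\,p\cdot\Gamma+t^2|\Gamma|^2/3)$ is $t$ times a positive definite form in $(p,t\Gamma)$. Put
\[
\psi=(|\nabla V|-\sqrt d)_+,\qquad\Theta=\tau^{-1}+\psi,\qquad\mcS=\{p:\sqrt d/10\le|p|\le10\sqrt d\}.
\]

\begin{lem}\label{lem:smoothing}
There is an absolute constant $\tau_0\in(0,\frac12]$ with the following property. Let $V$ be any $C^3$ function satisfying \eqref{eq:smooth} with $L=1$, and let $\tau\le\tau_0$. For every bounded $f\in C^1$ there is a bounded $g\in C^1$ such that, for all $x\in\RR^d$ and $z\in\RR$,
\[
|g(x)-z|^2+\frac{|\nabla g(x)|^2}{\Theta(x)^2}\le C\int_{\mcS}\big(f(y(x,p))-z\big)^2\,\gamma(dp).
\]
\end{lem}

\begin{proof}
\emph{The cutoff.} Fix smooth functions $\chi_1,\chi_2$ with values in $[0,1]$. Let $\chi_1$ equal $1$ on $[\frac15,5]$ and vanish outside $[\frac1{10},10]$, and let $\chi_2$ equal $1$ on $(-\infty,-\frac12]$ and vanish on $[-\frac14,\infty)$. Put
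\[
\chi(x,p)=\chi_1\Big(\frac{|p|}{\sqrt d}\Big)\,\chi_2\Big(\frac{\Gamma\cdot p-\sqrt d}{\sqrt{d+|\Gamma|^2}}\Big),\qquad
g(x)=\frac{\int f(y)\chi\,d\gamma}{\int\chi\,d\gamma}.
\]
The second factor of $\chi$ equals $1$ when $\Gamma\cdot p\le-|\Gamma|/2$, which has probability at least $0.3$. The first factor equals $1$ with probability at least $0.8$. Hence $\int\chi\,d\gamma\ge0.1$. Also $|\nabla_x\chi|+|\nabla_p\chi|\le C$, and on the support of $\chi$,
\begin{equation}\label{eq:support}
p\in\mcS,\qquad\Gamma\cdot p\le\sqrt d-|\Gamma|/4.
\end{equation}

\emph{The trajectory.} Define $t_*$ and $\rho$ by $\rho^2=d+t_*^2|\Gamma|^2$ and $t_*\rho^2=\ell$. Then $t_*\le\tau$ and $t_*\rho\le\tau\sqrt d$. If $\tau_0$ is small, \eqref{eq:flow} shows that $t_1$ exists and $t_1\asymp t_*$ for all $p\in\mcS$. From now on we work on the support of $\chi$, where \eqref{eq:flow} and \eqref{eq:support} give $|\bar p|\asymp\rho$.

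As functions of time, $A$ and $B$ solve $\ddot J=-(\Hess V)J$. So at time $t_1$, in operator norm,
\[
A=I_d+O(t_1^2),\qquad \dot A=O(t_1),\qquad\widetilde B:=B/t_1=I_d+O(t_1^2),\qquad\dot B=O(1).
\]
By \eqref{eq:dt}, $|\nabla_pt_1|\le Ct_1/\rho$. Since $|\nabla V(y)|\le C\rho/t_1$, the matrix $D_p\bar p=\dot B-\nabla V(y)(\nabla_pt_1)\tp$ has Frobenius norm at most $C\sqrt d$.

Let $e$ be a fixed unit vector, and let $J$ be $Ae$ or $Be$. At fixed time, $E=D_pJ$ solves $\ddot E=-(\Hess V)E-(D^3V[J])B$ with zero initial data. By \eqref{eq:smooth}, $|E|\le Ct^3$ in the first case and $|E|\le Ct^4$ in the second. Including the dependence of $t_1$ on $p$, we get
\[
|D_p(Ae)|\le C,\qquad|D_p(\widetilde Be)|\le C(t_1^3+1/\rho)\le C\sqrt d/\rho.
\]
Fix a unit vector $v$, and put $\alpha=\widetilde B^{-1}Av$ and $\beta=\widetilde B^{-1}\bar p$. Differentiating $\widetilde B\alpha=Av$ and $\widetilde B\beta=\bar p$ gives
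\begin{equation}\label{eq:ab}
|\alpha|+|D_p\alpha|\le C,\qquad|\beta|\le C\rho,\qquad|D_p\beta|\le C\sqrt d.
\end{equation}
Moreover, \eqref{eq:flow} and \eqref{eq:support} give, for small $\tau_0$,
\[
p\cdot\beta=|p|^2-t_1\Gamma\cdot p+O(t_1^2\rho\sqrt d)\ge c(d+\rho).
\]

\emph{A variation that fixes the endpoint.} Put
\[
\omega=\frac{t_1\Gamma\cdot v-p\cdot v-p\cdot\alpha}{p\cdot\beta},\qquad\eta=-\frac{\alpha+\omega\beta}{t_1}.
\]
Then $(dx,dp,dt_1,dy)=(v,\eta,\omega,0)$ solves both equations in \eqref{eq:var}. Therefore
\begin{equation}\label{eq:transfer}
v\cdot\nabla_x[f(y)]=-\eta\cdot\nabla_p[f(y)].
\end{equation}
By \eqref{eq:ab}, the numerator of $\omega$ and its $p$-gradient are $O(\rho)$, and $|\nabla_p(p\cdot\beta)|\le C(d+\rho)$. So $|\omega|+|\nabla_p\omega|\le C\rho/(d+\rho)$. Using $d+\rho\le2\rho^2$, we obtain
\[
|\eta|+|D_p\eta|\le\frac{C\rho^2}{t_*(d+\rho)}\le C\,\Theta(x).
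\]
To check the last inequality, suppose first that $\tau|\Gamma|\le\sqrt d$. Then $\rho^2\le2d$ and $t_*\ge\tau/2$, so the middle term is $O(1/\tau)$. Otherwise $t_*|\Gamma|\ge\sqrt d/2$ and $|\Gamma|\ge2\sqrt d$, so $\rho/t_*\le3|\Gamma|\le6\psi(x)$.

\emph{Integration by parts.} Write $\dv_\gamma\zeta=\dv_p\zeta-p\cdot\zeta$. By \eqref{eq:transfer},
\[
v\cdot\nabla_x\int(f(y)-z)\chi\,d\gamma=\int(f(y)-z)\big(v\cdot\nabla_x\chi+\dv_\gamma(\chi\eta)\big)\,d\gamma .
\]
The standard bound $\int(\dv_\gamma\zeta)^2d\gamma\le\int(|\zeta|^2+|D\zeta|^2)\,d\gamma$ shows that the last factor, which is supported in $\mcS$, has $L^2(\gamma)$ norm at most $C\Theta(x)$. The lemma now follows from Cauchy--Schwarz and the quotient rule, because $\int\chi\,d\gamma$ is bounded below and has bounded gradient.
\end{proof}

The proof of the next lemma adapts \cite[Lemma A.24]{Vil09}.

\begin{lem}\label{lem:weighted}
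Suppose that \eqref{eq:smooth} holds with $L=1$, that $\sigma<\infty$, and that $\tau\le1$. Then $\Var_\pi g\le C(\sigma/\tau)^2\|\nabla g/\Theta\|^2$ for every bounded $g\in C^1$.
\end{lem}

\begin{proof}
The Lipschitz vector field $\zeta=\psi\nabla V/|\nabla V|$ satisfies $\dv\zeta\le1+\psi\sqrt d$, so $-\dv_\pi\zeta\ge\psi^2-1$. For a smooth compactly supported vector field $w$, it follows that
\[
\|\psi w\|^2-\|w\|^2\le\int\zeta\cdot\nabla|w|^2\,d\pi\le2\|\psi w\|\,\|Dw\|.
\]
Thus $\|\psi w\|\le\|w\|+2\|Dw\|$. Since $\EE_\pi(\partial_1V)^2=\EE_\pi\partial_1^2V\le1$, the Cram\'er--Rao inequality gives $\sigma\ge1$. Lemma~\ref{lem:bochner} with $\lambda=1$ now gives $\|\Theta\nabla\phi\|\le C(\sigma/\tau)\|\mcL\phi\|$ for $\phi\in C_c^\infty$. Hence
\[
|\langle g,\mcL\phi\rangle|=\Big|\int\nabla g\cdot\nabla\phi\,d\pi\Big|\le C(\sigma/\tau)\|\nabla g/\Theta\|\,\|\mcL\phi\|,
\]
and the functions $\mcL\phi$ are dense in $L^2_0$.
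\end{proof}

\begin{thm}\label{thm:smooth}
Assume \eqref{eq:smooth}. If $\tau\sqrt L\le\tau_0$, then
\[
c\,\tau^2/\sigma^2\le\Gap(P)\le\tau^2/\sigma^2 .
\]
If $\tau\sqrt L>\tau_0$, then $\Gap(P)\ge c\,e^{-CdL\tau^2}/(L\sigma^2)$. In particular, for each $\ell$, the Jacobi walk has a positive gap if and only if $\sigma<\infty$.
\end{thm}

\begin{proof}
The upper bound is \eqref{eq:upper}. For the lower bounds take $L=1$ and $\sigma<\infty$. By density it suffices to consider bounded $f\in C^1\cap L^2_0$.

Suppose that $\tau\le\tau_0$. We have $\gamma\le100\nu$ on $\mcS$. Lemma~\ref{lem:smoothing} with $z=Pf(x)$ therefore gives
\[
\|g-Pf\|^2+\|\nabla g/\Theta\|^2\le C\mcD(f).
\]
By Lemma~\ref{lem:weighted}, $\|Pf\|^2\le2\Var_\pi g+2\|g-Pf\|^2\le C(\sigma/\tau)^2\mcD(f)$. Adding $\mcD(f)$ to both sides proves the first claim.

If $\tau>\tau_0$, put $\lambda=\tau/\tau_0$. The trajectory of length $\ell$ from $(x,\lambda p)$ for the potential $V$ has the same endpoint as the trajectory of length $\ell/\lambda$ from $(x,p)$ for $V/\lambda^2$. Apply Lemma~\ref{lem:smoothing} to the latter; its weight is at most $\tau_0^{-1}+\psi$. On $\lambda\mcS$ we have $\mcN(0,\lambda^2I_d)\le100e^{50\lambda^2d}\nu$. The preceding argument, with $\tau_0$ in place of $\tau$, then gives $\|f\|^2\le C\sigma^2e^{50\lambda^2d}\mcD(f)$.
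\end{proof}

\section{Concentration Inequalities}\label{sec:conc}

In the setting of Theorem~\ref{thm:smooth} with $\sigma<\infty$, inequality \eqref{eq:decay} holds with $n_\eps=1/\Gap(P)$. So a standard blocking argument turns each of Theorems~\ref{thm:main}, \ref{thm:hmc} and \ref{thm:smooth} into an error bound for $\widehat I$.

\begin{cor}\label{cor:conc}
Suppose that \eqref{eq:decay} holds, and let $m=\lceil n_\eps\log(1/\eps)\rceil$. If $x_0$ has an $M$-warm distribution, $T_0\ge m$, and $0\le f\le1$, then for all $r>0$,
\[
\PP(|\widehat I-I|\ge r)\le2e^{-Tr^2/(2m)}+\frac{8M\eps}{r^2}.
\]
\end{cor}

\begin{proof}
Write $f(x_i)-I=\xi_i+P^m(f-I)(x_{i-m})$, where $\xi_i=f(x_i)-P^mf(x_{i-m})$. Along each residue class modulo $m$, the $\xi_i$ are martingale differences whose conditional ranges have length at most $1$. Hoeffding's lemma, together with H\"older's inequality over the $m$ classes, gives $\EE\exp(\lambda\sum\xi_i)\le e^{\lambda^2mT/8}$. Hence $\PP(|\sum\xi_i|\ge Tr/2)\le2e^{-Tr^2/(2m)}$. Each $x_i$ is $M$-warm, so the average of the remaining terms has second moment at most $M\|P^m(f-I)\|^2\le2M\eps$. Apply Chebyshev's inequality.
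\end{proof}

The bound in \cite{HRS14} is for Lipschitz functions and has an additive term $O(Te^{-c\sqrt d})$. Here $f$ is bounded, and the additive term does not grow with $T$. It can be made arbitrarily small in a fixed dimension, at polylogarithmic cost in $m$.

\section{Examples}\label{sec:ex}

\subsection{Multivariate Gaussian Distribution}

Let $\pi=\mcN(0,\Sigma)$ and $\Lambda=\Sigma^{-1}$. Then $k=2$, $\sigma^2=1/\lambda_{\min}(\Lambda)$ and $L=\lambda_{\max}(\Lambda)$. The steps in \cite{HRS14} have Jacobi length about $\sqrt d$. At this length, and for $d\ge CL$, Theorem~\ref{thm:smooth} gives $\Gap(P)\asymp\lambda_{\min}(\Lambda)/d$. When the eigenvalues of $\Lambda$ are comparable, this has the order $\Tr(\Lambda)/d^2$ of the coarse Ricci curvature estimate given there.

For long steps, Theorem~\ref{thm:main} applies whatever the condition number. We now show that it cannot be improved. To avoid a clash with the target, we write $\varpi=3.14\ldots$ for the half period of the standard oscillator.

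\begin{prop}\label{prop:sharp}
Let $\pi=\mcN(0,I_d)$ and $\tau=j\varpi$, where $j$ is a positive integer. There is a $2$-warm start from which the Jacobi walk is at total variation distance more than $1/10$ from $\pi$ after $2n$ steps, for every integer $0\le n\le d/(6\tau^2)$.
\end{prop}

\begin{proof}
At energy $h$, half a period sends $(q,p)$ to $(-q,-p)$ and has Jacobi length $\varpi h$. Let $f=\sin q_1$ and $s(h)=j\varpi(d-h)$. Then $U_\ell f=(-1)^jf\circ\Phi_{s(H)}$. Because $H$ is conserved, each map $\Phi_{us(H)}$ with $0\le u\le1$ preserves $\mu$. Integrating in $u$ gives
\[
\mcD(f)\le\|U_\ell f-(-1)^jf\|^2\le\|s(H)Xf\|^2
\le\tau^2\,\EE_\mu\frac{(H-d)^2p_1^2}{|p|^4}
=\frac{\tau^2}{d^2}\,\EE_{\pi\otimes\gamma}(H-d)^2=\frac{\tau^2}{d}.
\]
Now $\|f\|^2=(1-e^{-2})/2>0.43$, and the spectral theorem gives $\langle f,P^{2n}f\rangle\ge\|f\|^2-n\mcD(f)>1/5$. This inner product is the mean of $f$ after $2n$ steps from the start $(1+f)\pi$. Since $|f|\le1$ and $\EE_\pi f=0$, the claim follows.
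\end{proof}

Thus, for the standard Gaussian, the worst mixing time over all $\ell\ge d$ has order exactly $d$. The threshold $d^{3/2}$, beyond which every length mixes in a bounded number of steps, also has the right order. With the corresponding integration times $t_1=j\varpi$, ordinary HMC never mixes.

If we allow dependence on the condition number, we also get a spectral gap that is uniform over long steps.

\begin{prop}\label{prop:gaussgap}
For every Gaussian target with $d\ge3$ and every $\ell>0$,
\[
\Gap(P)\ge c\min\Big(1,\frac{\ell^2\,\lambda_{\min}(\Lambda)^4}{d^4\,\lambda_{\max}(\Lambda)^3}\Big).
\]
\end{prop}

\begin{proof}
Rescale so that $L=1$, and hence $\sigma\ge1$. Let $C_1$ be a large absolute constant. Let $s$ be the least multiple of $2\ell$ with $s\ge C_1d^2\sigma^4$, and put $R=C_1\sigma^2\sqrt s$.

Suppose that $|x|>R$ and $|p|\le2\sqrt d$. Then $|\Gamma|\ge C_1\sqrt s$. By \eqref{eq:flow}, length $s$ is reached at a time $t\le CC_1^{-2/3}$, and $s\le Ct(4d+t^2|\Gamma|^2)$. For large $C_1$ this forces $t|\Gamma|\ge4\sqrt s$, and then $|p(t)|\ge\sqrt s$. Since $\nu(|p|\le2\sqrt d)\ge\frac12$, we get for $f\in L^2_0$
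\[
\frac{\|f\one_{|q|>R}\|}{\sqrt2}\le\|f-U_sf\|+\|f\one_{|p|\ge\sqrt s}\|\le\frac s\ell\,\mcD(f)^{1/2}+\sqrt{\frac{d+2}{s}}\,\|f\|.
\]
Insert this in Proposition~\ref{prop:key} and absorb the last term. As $d(R+\sigma\sqrt d)\le Cs$, we obtain $\|f\|\le C(1+d^2\sigma^4/\ell)\mcD(f)^{1/2}$.
\end{proof}

\subsection{Multivariate $t$ Distribution}

The Jacobi walk converges for every $\ell$ by Theorem~\ref{thm:conv}. The tails are polynomial, so $\sigma=\infty$ by \eqref{eq:tail}, and $\Gap(P)=0$ for every $\ell$ by \eqref{eq:upper}. With many degrees of freedom, the sampled sectional curvatures reported in \cite{HRS14} resemble those of a Gaussian. For the Jacobi walk, such samples therefore do not certify a spectral gap.

\subsection{Log-Concave Distributions}

Let $V$ be convex and $C^2$ with bounded Hessian, but not necessarily homogeneous. By a theorem of Ball \cite{Bal88} (see \cite{Kla06} for densities that are not even), the function
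\[
N(x)=\Big(\int_0^\infty e^{-V(ux)}u^{d-1}\,du\Big)^{-1/d},\qquad N(0)=0,
\]
is convex and homogeneous of degree one. It is $C^2$ away from the origin, by differentiation under the integral. So Theorem~\ref{thm:main} applies to the target $\pi'\propto e^{-N^2}$, with the Poincar\'e constant of $\pi'$. Under both $\pi$ and $\pi'$, the direction $x/|x|$ has density proportional to $N^{-d}$ on the unit sphere. We can therefore sample $\pi$ by running the Jacobi walk for $\pi'$, keeping the final direction, and drawing the radius by one-dimensional inverse transform sampling. This last step does not increase the total variation error.

\section{Conclusions and Open Problems}

A geodesic walk on a single sphere can resonate. The Jacobi walk moves on a family of manifolds indexed by energy, and for homogeneous potentials these are rescaled copies of each other. A length that resonates on one of them does not resonate on its neighbors. Several questions remain.

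\begin{itemize}
\item Does the Jacobi walk itself, without the reduction in \S7.3, mix in polynomial time at every length for every log-concave target? For long steps, Theorem~\ref{thm:smooth} gives only an exponentially small gap.
\item Can Theorem~\ref{thm:main} be strengthened to $\Gap(P)\ge c\min(1,\tau^2/(d\sigma^2))$? We have proved this rate only from a warm start, and Proposition~\ref{prop:gaussgap} is weaker.
\item All our results concern exact trajectories. The length $S$ is easy to accumulate along a leapfrog orbit. Is there a Metropolis-adjusted version that keeps the same bounds?
\end{itemize}

\end{document}
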